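# A Square-Root Threshold for Equispaced Piecewise-Linear Kernel Approximation in Bayesian Optimization

Claude

*Autonomous unpublished manuscript*

## Abstract

PK-MIQP (Xie et al., 2025) minimizes the lower confidence bound of a Gaussian process globally, after replacing the kernel by a piecewise-linear interpolant. Its regret guarantee calls for more than $t^2$ pieces at iteration $t$. We show that $O(\sqrt t)$ equispaced pieces suffice for smooth isotropic kernels in any dimension, if the confidence parameter is enlarged by a factor arbitrarily close to one. Our main result is that the exponent $1/2$ cannot be lowered. Take the RBF kernel on a fixed interval, the standard theoretical confidence parameter, and order $t^a$ equispaced pieces refined at dyadic times, with $0<a<1/2$. With positive probability, the cumulative regret then exceeds $T^{(2-a)/3-o(1)}$ infinitely often. In two or more dimensions, we also show that a fixed approximation with a kink leads, with positive probability, to infeasibility or linear regret, whatever acquisition function is optimized.

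## 1 INTRODUCTION

Each iteration of Bayesian optimization (BO) solves a non-convex acquisition problem, and the classical regret analysis assumes that this problem is solved globally. Xie et al. (2025) meet this requirement by interpolating the Gaussian process (GP) kernel with $M$ linear pieces. Minimizing the lower confidence bound (LCB) then becomes a mixed-integer quadratic program (MIQP). Their method, PK-MIQP, uses one binary variable per piece and observation, so its size is governed by how fast $M$ must grow.

Their Lemma 4.5 recovers the regret bound of exact GP-UCB when the kernel error at iteration $t$ is $O(t^{-4-\epsilon})$. Linear interpolation has error of order $M^{-2}$, so this takes more than $t^2$ pieces. Their experiments instead keep $M$ constant. We ask where, between these two choices, the guarantee is lost.

For equispaced breakpoints the answer is $\sqrt t$. Interpolation gives a smooth kernel a cusp at the origin, so the model expects Brownian fluctuations at short distances. Below the threshold, the algorithm spends its queries looking for fluctuations that the objective does not have.

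We work in the theoretical setting of Xie et al.: the objective is a GP sample, the hyperparameters are known, and each query is an exact solution of the MIQP. Our contributions are:

1. **Upper bound.** For Lipschitz isotropic kernels with the usual sample-path smoothness, a kernel error of $c/t$ preserves the GP-UCB bound, after a slight enlargement of the confidence parameter (Theorem 4.2).
2. **Lower bound.** For the RBF kernel on a fixed interval, order $t^a$ equispaced pieces with dyadic refinement and $0<a<1/2$ give a regret exponent of at least $(2-a)/3>1/2$ with positive probability. This holds for the confidence parameters of both upper bounds, theirs and ours (Theorem 4.3).
3. **Fixed approximations.** In dimension at least two, a fixed piecewise-linear kernel with a kink inside the range of distances makes every acquisition function fail with positive probability (Theorem 4.4).

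## 2 RELATED WORK

Schweidtmann et al. (2021) optimize trained GPs by branch-and-bound. Tang et al. (2026) use piecewise-linear relaxations to minimize the exact posterior mean. Both concern a single solve. To our knowledge, Lemma 4.5 of Xie et al. (2025) remains the best regret guarantee for PK-MIQP, and no lower bound specific to its regret has been published.

Other approximations in BO have received more attention. Mutný and Krause (2018) use quadrature features with very small uniform error. Calandriello et al. (2019) show that sketching preserves regret by controlling the variance multiplicatively, and we borrow this principle. Both constructions give positive semidefinite kernels, which interpolation need not do. Fiedler et al. (2021) give additive confidence corrections under a uniform kernel error. Bogunovic and Krause (2021) treat misspecified objectives, and Kim et al. (2025) treat inexact acquisition solves.

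The closest lower bound is due to Wang and Zhang (2023), who show that GP-UCB over-explores for Matérn kernels under polynomial optimism. Like them, we combine a log-determinant bound with a bump that witnesses large variance. They assume uniformly valid confidence intervals. That assumption is unavailable here: our model is misspecified, our confidence parameter is logarithmic, and adaptive designs can invalidate intervals of that width (Lattimore, 2023). Most of our proof goes into establishing one such interval near the minimizer.

Several other tools are borrowed. Using regret to localize the queries follows Scarlett (2018) and Iwazaki (2025). We also use the randomly shifted grid of Rahimi and Recht (2007), the ridge identity of Zhdanov and Kalnishkan (2013), and the equivalent-kernel view of spline smoothing (Silverman, 1984). In geostatistics, it is classical that invalid covariance models can produce negative variances (Armstrong and Jabin, 1981). The new part of Theorem 4.4 is the consequence for regret.

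## 3 BACKGROUND

### 3.1 Gaussian Processes

Let $\mathcal X\subset[0,r]^d$ be compact and convex. Let $f\sim\mathcal{GP}(0,K)$, where $K(x,x')=k(\|x-x'\|)$ and $k(0)=1$. The RBF kernel is $k(s)=e^{-s^2/2}$. We observe $y_i=f(x_i)+\xi_i$ with independent noise $\xi_i\sim\mathcal N(0,\lambda)$, $\lambda>0$. Given $n$ observations at $X$, put $A=K_{XX}+\lambda I$. The posterior mean and variance are
$$\mu_n(x)=K_{xX}A^{-1}y,\qquad \sigma_n^2(x)=K_{xx}-K_{xX}A^{-1}K_{Xx}.$$

### 3.2 Bayesian Optimization

The cumulative regret is $R_T=\sum_{t\le T}(f(x_t)-f(x^*))$, where $x^*$ minimizes $f$. The standard smoothness assumption is
$$\Pr\{\sup_{\mathcal X}|\partial_jf|>L\}\le a_0e^{-(L/b_0)^2}\qquad(L>0,\ j\le d).\tag{1}$$
We may take $a_0\ge1$ and $b_0r\ge1$. Condition (1) holds for the RBF kernel and for Matérn kernels with $\nu>2$. Define
$$\beta_t^\circ=2\log\frac{2\pi^2t^2}{3\delta}+2d\log\Big(t^2db_0r\sqrt{\log(4da_0/\delta)}\Big),\qquad \gamma_T=\max_{|X|=T}\tfrac12\log\det(I+K_{XX}/\lambda).$$

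We use three facts from Srinivas et al. (2012, Lemmas 5.3–5.7 and Theorem 5). They do not depend on the query rule. First, with probability at least $1-\delta$, for all $t$,
$$|f(x_t)-\mu_{t-1}(x_t)|\le\sqrt{\beta_t^\circ}\,\sigma_{t-1}(x_t),\qquad |f(x^*)-\mu_{t-1}(x_t^*)|\le\sqrt{\beta_t^\circ}\,\sigma_{t-1}(x^*_t)+t^{-2},\tag{2}$$
where $x_t^*\in\mathcal X$ is a grid point near $x^*$. Second, $4\sum_{t\le T}\sigma_{t-1}^2(x_t)\le C_1\gamma_T$ with $C_1=8/\log(1+1/\lambda)$. Third, $\gamma_T=O(\log^2T)$ for the RBF kernel on an interval.

### 3.3 The PK-MIQP Formulation

At iteration $t$, let $\tilde k_t$ interpolate $k$ linearly on $M_t$ pieces that cover $[0,\operatorname{diam}\mathcal X]$ and are chosen in advance. Let $\epsilon_t$ be its uniform error. A tilde marks any quantity computed from the approximate kernel. PK-MIQP takes $x_t$ from a solution of
$$\min_{x\in\mathcal X,\ s\in\mathbb R}\ \tilde\mu_{t-1}(x)-\sqrt{\beta_t}\,s\qquad\text{s.t.}\quad s^2\le\tilde\sigma_{t-1}^2(x).\tag{3}$$
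Thus it minimizes the approximate LCB over the points where $\tilde\sigma^2_{t-1}\ge0$. Runs start without data, and ties are broken by any measurable rule.

## 4 METHODOLOGY

### 4.1 Effect of linearization on the posterior

We first measure the posterior error relative to the posterior standard deviation.

**Lemma 4.1.** *Let $\tilde K$ be symmetric, and let $E=\tilde K-K$ satisfy $|E|\le\epsilon$. Put $\Lambda=1+2\sqrt{n/\lambda}$ and assume $\epsilon\Lambda^2\le1/2$. Then $\tilde A\succeq\lambda I/2$ and, for every $x\in\mathcal X$,*
$$|\tilde\sigma_n^2(x)-\sigma_n^2(x)|\le\epsilon\Lambda^2\sigma_n^2(x),\qquad |\tilde\mu_n(x)-\mu_n(x)|\le\sqrt2\,\Lambda\,\tilde\sigma_n(x)\sup_{z\in\mathcal X}|E_{zX}A^{-1}y|.$$

For the lower bound, take the RBF kernel with $d=1$ and breakpoints at the multiples of $h\le1$. Write $q_u(x)=h\lfloor x/h+u\rfloor$ with $u$ uniform on $[0,1]$. If $x-z=h(j+\theta)$ with $j\in\mathbb Z$ and $\theta\in[0,1)$, then $q_u(x)-q_u(z)$ equals $h(j+1)$ with probability $\theta$ and $hj$ otherwise. Therefore
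$$\tilde K(x,z)=\int_0^1K(q_u(x),q_u(z))\,du.\tag{4}$$
So $\tilde K$ is a valid covariance, and every point is feasible in (3). At short distances it is Brownian:
$$\tilde K(x,z)=1-\tfrac\kappa2|x-z|\quad\text{for }|x-z|\le h,\qquad \kappa=\frac{2(1-k(h))}h\in[h/2,h].\tag{5}$$

### 4.2 Theoretical Analysis

We sketch the arguments here. Appendix A contains complete proofs.

**Theorem 4.2.** *Let $k$ be Lipschitz and assume (1). For each $\eta\in(0,1]$ there is $c>0$, depending only on $\eta,\lambda,d,r$ and the Lipschitz constant, with the following property. If $\epsilon_t\le c/t$ for all $t$, $\delta\in(0,1/2)$ and $\beta_t=(1+\eta)^2\beta_t^\circ$, then*
$$\Pr\Big\{R_T\le(1+\eta)\sqrt{C_1T\beta_T\gamma_T}+2\ \text{ for all }T\Big\}\ge1-2\delta.$$
*If $k\in C^2$, the condition on $\epsilon_t$ holds for $M_t\ge C\sqrt t$ equispaced pieces, with a suitable constant $C$.*

*Proof (Sketch).* Lemma 4.1 controls the variance. For the mean, $\lambda A^{-1}y$ is the posterior mean of the noise. Hence $\lambda E_{zX}A^{-1}y$ is the conditional expectation of a martingale with increments of order $\epsilon_t$. The error in the mean is then a small fraction of the confidence width. ∎

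Our main theorem shows that this growth rate is optimal.

**Theorem 4.3.** *Let $k$ be the RBF kernel, $\mathcal X=[0,r]$ and $0<a<1/2$. At iteration $t$, place the breakpoints at the multiples of $h_t$, where $h_t\asymp t^{-a}$ is constant on each block $2^{j-1}<t\le2^j$. Let $\beta_t$ be deterministic, with $7\log t\le\beta_t\le t^{o(1)}$ for large $t$. The event*
$$\mathcal E=\Big\{\inf_{0<x\le r}\frac{f(x)-f(0)}x>0\Big\}$$
*has positive probability, depending only on $r$. Almost surely on $\mathcal E$,*
$$\limsup_{T\to\infty}\frac{\log R_T}{\log T}\ge\frac{2-a}3.$$

*Proof (Sketch).* Suppose the regret has a smaller exponent, and put $\Delta=(h_T/T)^{1/3}$. The queries then concentrate near $0$, so their information gain is small. This forces an iteration $t\in(T/2,T]$ at which the minimum LCB is at least $f(0)-o(\Delta)$.

Near $0$, we compare the posterior with a Brownian smoother. Its weights are nonnegative and unimodal, so its noise can be bounded despite adaptivity. Counting queries gives a point $x=O(\Delta)$ with standard deviation about $\Delta$. The LCB at $x$ is below $f(0)-\Delta$, a contradiction. ∎

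In higher dimensions, the constraint in (3) creates a second obstruction.

**Theorem 4.4.** *Let $d\ge2$, let $\mathcal X$ have nonempty interior, and let the law of $f$ have full support in $C(\mathcal X)$, as it does for RBF and Matérn kernels. Use at every iteration the same continuous piecewise-linear $\tilde k$, with finitely many pieces and a change of slope in $(0,\operatorname{diam}\mathcal X)$. Consider any rule that queries a feasible point of (3) whenever one exists. With positive probability, either (3) becomes infeasible or $\liminf_TR_T/T>0$.*

*Proof (Sketch).* Feasible queries keep $\tilde A$ positive definite. The kink makes $\tilde K$ indefinite, so there are finitely many balls that cannot all be visited often. A rule with almost surely sublinear regret visits all of them often with positive probability. ∎

## 5 RESULTS

For $d=1$ we have $\beta_t^\circ=8\log t+O(1)$. Theorem 4.3 therefore covers the confidence parameter in the analysis of Xie et al. and the one in Theorem 4.2. For the RBF kernel, both guarantees have the form $R_T\le T^{1/2+o(1)}$. Since $\Pr(\mathcal E)$ does not depend on $\delta$, this conclusion fails for small $\delta$ whenever $0<a<1/2$. The RBF breakpoints of Xie et al. are equispaced up to $0.828$ lengthscales, so the example includes their placement rule on intervals of at most that length.

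**Table 1:** RBF kernel with equispaced pieces. Binary variables are counted in the encoding of Xie et al.

| Pieces at iteration $t$ | Binary variables | Regret | Source |
|---|---|---|---|
| $t^{2+\epsilon}$ | $t^{3+\epsilon}$ | $T^{1/2+o(1)}$ | Xie et al. (2025) |
| $C\sqrt t$ | $Ct^{3/2}$ | $T^{1/2+o(1)}$ | Theorem 4.2 |
| $t^a$, $0<a<1/2$, dyadic, $d=1$ | $t^{1+a}$ | at least $T^{(2-a)/3-o(1)}$ infinitely often on $\mathcal E$ | Theorem 4.3 |
| fixed, with a kink, $d\ge2$ | $O(t)$ | linear or infeasible with positive probability | Theorem 4.4 |

These statements concern rule (3). The implementation of Xie et al. also refits hyperparameters, uses a smaller $\beta_t$, and polishes each solution with the exact kernel. Our lower bounds do not apply to that combined procedure.

## 6 CONCLUSION

For equispaced breakpoints, the number of pieces in the PK-MIQP regret guarantee can be reduced from more than $t^2$ to order $\sqrt t$, and to no smaller power in general. The obstruction already appears in one dimension, where the interpolated kernel is a valid covariance. We leave open whether $(2-a)/3$ is the exact regret exponent on $\mathcal E$, and whether breakpoints graded toward the origin can lower the threshold.

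## A Extended Proofs

### A.1 The upper bound

*Proof of Lemma 4.1.* We have $\|E_{XX}\|_2\le n\epsilon\le\lambda/8$, which gives the bound on $\tilde A$. Put
$$Q(w)=K_{xx}-2w^\top K_{Xx}+w^\top Aw=\operatorname{Var}\Big(f(x)-\sum_iw_if(x_i)\Big)+\lambda\|w\|_2^2,$$
where the variance is taken under the prior with the points held fixed. Define $\tilde Q$ by the first expression with $\tilde K$ in place of $K$. The minima of $Q$ and $\tilde Q$ are $\sigma_n^2(x)$ and $\tilde\sigma_n^2(x)$.

The triangle inequality gives $\sqrt{Q(w)}\ge1-\|w\|_1$, and Cauchy–Schwarz gives $\|w\|_1\le\sqrt{nQ(w)/\lambda}$. Hence $1+\|w\|_1\le\Lambda\sqrt{Q(w)}$, and
$$|\tilde Q(w)-Q(w)|\le\epsilon(1+\|w\|_1)^2\le\epsilon\Lambda^2Q(w).$$
Minimizing over $w$ proves the variance bound.

Now let $w=\tilde A^{-1}\tilde K_{Xx}$, $\alpha=A^{-1}y$ and $e(z)=E_{zX}\alpha$. Since $y=(\tilde A-E_{XX})\alpha$,
$$\tilde\mu_n(x)-\mu_n(x)=e(x)-\sum_iw_ie(x_i).$$
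The mean bound follows from $1+\|w\|_1\le\Lambda\sqrt{2\tilde Q(w)}=\sqrt2\,\Lambda\tilde\sigma_n(x)$. ∎

*Proof of Theorem 4.2.* Here $C$ denotes constants that depend only on $\lambda,d,r$ and the Lipschitz constant, and we take $c\le1$. Fix $t$ and apply Lemma 4.1 with $n=t-1$ and $\epsilon=c/t$. Since $\Lambda^2\le Ct$, a small $c$ ensures
$$\sigma_n\le(1+\eta/2)\tilde\sigma_n,\qquad\tilde\sigma_n\le(1+\eta)\sigma_n.$$
In particular, every point is feasible.

We have $\lambda\alpha_i=y_i-\mu_n(x_i)=\mathbb E[\xi_i\mid X,y]$. For fixed $z$, it follows that
$$\lambda e(z)=\mathbb E\Big[\sum_{i\le n}E(z,x_i)\xi_i\ \Big|\ X,y\Big].$$
The coefficients $E(z,x_i)$ are predictable and bounded by $\epsilon$. By Jensen's inequality, $e(z)$ is sub-Gaussian with variance proxy $n\epsilon^2/\lambda$.

Let $p=\delta/(4t^2)$. Since $\mathbb E\|\alpha\|_1\le n/\sqrt\lambda$, Markov's inequality shows that $e$ is $Ct/p$-Lipschitz with probability at least $1-p$. Take a net of $\mathcal X$ with radius $cp/t^2$ and at most $(Ct^4/(c\delta))^d$ points. A union bound gives, with probability at least $1-2p$,
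$$\sup|e|\le Cc\sqrt{t^{-1}\log(2t/(c\delta))}.$$
Because $\beta_t^\circ\ge2\log(2t/\delta)$, a small $c$ then ensures $|\tilde\mu_n-\mu_n|\le\frac\eta2\sqrt{\beta_t^\circ}\,\tilde\sigma_n$ everywhere. The failure probabilities sum over $t$ to less than $\delta$.

Thus, with probability at least $1-2\delta$, (2) holds with $(\tilde\mu,\tilde\sigma,\beta_t)$ in place of $(\mu,\sigma,\beta_t^\circ)$. Comparing the LCB at $x_t$ and at $x_t^*$ yields
$$f(x_t)-f(x^*)\le2\sqrt{\beta_t}\,\tilde\sigma_{t-1}(x_t)+t^{-2}\le2(1+\eta)\sqrt{\beta_t}\,\sigma_{t-1}(x_t)+t^{-2}.$$
Summing and applying Cauchy–Schwarz gives the regret bound. Finally, interpolation with spacing $h$ has error at most $h^2\sup|k''|/8$. ∎

### A.2 The lower bound

**Conventions.** Let $T\to\infty$ through powers of two, and put $h=h_T$. For every $n\le T$, we compute $\tilde\mu_n$ and $\tilde\sigma_n$ from the first $n$ observations with spacing $h$. These are the quantities used by the algorithm at iteration $n+1$ when $T/2\le n<T$. Let $\tilde H$ be the reproducing kernel Hilbert space (RKHS) of $\tilde K$, with norm $\|\cdot\|$.

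We write $U\lesssim V$ for $U\le T^{o(1)}V$. The $o(1)$ may depend on the outcome, but not on $n$, $t$ or $x$. For example, $\max_{i\le T}|\xi_i|\lesssim1$ almost surely.

Let the coefficients $c_i$ be predictable given $f$, and let $\theta,L>0$ be deterministic. By Ville's inequality, with probability at least $1-e^{-L}$,
$$\sum_{i\le n}c_i\xi_i\le\frac{\theta\lambda}2\sum_{i\le n}c_i^2+\frac L\theta\qquad\text{for all }n\le T.\tag{6}$$
For each $T$ we apply (6) to a prescribed family of sequences, with total failure probability $O(T^{-1/10})$. By Borel–Cantelli, almost surely all these inequalities hold for every large dyadic $T$. We fix such an outcome.

Let $H$ be the RKHS of the RBF kernel on $\mathbb R$. The functions $\phi_j(x)=x^je^{-x^2/2}/\sqrt{j!}$, $j\ge0$, form an orthonormal basis of $H$ (Steinwart et al., 2006). Hence $f=\sum_jZ_j\phi_j$ with independent standard normal $Z_j$. The event $\mathcal E$ occurs whenever $Z_1e^{-r^2/2}$ exceeds the Lipschitz constant of $f-Z_1\phi_1$ on $\mathcal X$. By independence, $\Pr(\mathcal E)>0$.

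**Lemma A.1.** *Let $\Gamma=\log\det(I+\tilde K_{XX}/\lambda)$ for the first $T$ queries, and let $S=\sum_{i\le T}x_i$. Then $\Gamma\lesssim1+\sqrt{hS}$. Moreover, for all $n\le T$,*
$$\|\tilde\mu_n\|^2+\sum_{i\le n}(\tilde\mu_n(x_i)-f(x_i))^2\lesssim1+\Gamma,\tag{7}$$
$$\sum_{t\le T}\Big[(\tilde\mu_{t-1}(x_t)-f(x_t))^2+\tilde\sigma_{t-1}^2(x_t)\Big]\lesssim1+\Gamma.\tag{8}$$

*Proof.* **Information gain.** Let $m=\lceil1+\sqrt{hS}\rceil$. Round the remainder of $x_i$ modulo $h$ down to the set $\{0\}\cup\{T^{-1}(1+1/m)^l:l\ge0\}$, and call the resulting point $\hat x_i$. There are $O(m\log T)$ possible remainders, and $0\le x_i-\hat x_i\le\min(h,\,x_i/m+1/T)$.

Let $\hat K$ and $K'$ be the Gram matrices in $\tilde H$ of $\tilde K(\cdot,\hat x_i)$ and of $\tilde K(\cdot,x_i)-\tilde K(\cdot,\hat x_i)$, respectively. Then $\tilde K_{XX}\preceq2\hat K+2K'$, so
$$\Gamma\le2\log\det(I+\hat K/\lambda)+2\operatorname{tr}K'/\lambda.$$
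By (5), $\operatorname{tr}K'\le h(S/m+1)$. On points with a common remainder, $\tilde K$ equals $K$. Grouping by remainder and applying Fischer's inequality bounds the log-determinant by $O(m\gamma_T\log T)$. This proves the first claim.

**Approximation of $f$.** Let $\mathcal A$ be the moving average over $[x-h/2,x+h/2]$. Translations are isometries of $H$, so $\mathcal A$ is a contraction on $H$. For $g\in H$,
$$\mathcal Ag(x)=\int_0^1g(q_u(x)-hu+h/2)\,du.$$
By (4), $x\mapsto(K(\cdot,q_u(x)))_u\in L^2([0,1];H)$ is a feature map for $\tilde K$. The display pairs it with the element $(g(\cdot-hu+h/2))_u$. Hence $\mathcal Ag\in\tilde H$ and $\|\mathcal Ag\|\le\|g\|_H$.

Put $F=\sum_{j\le\log T}Z_j\phi_j$. Almost surely $|Z_j|=O(j+1)$, so $\|F\|_H\lesssim1$ and $\sup_{\mathcal X}|f-F|\lesssim1/T$. With $J=\lceil1/(2a)\rceil$, define
$$f_T=\mathcal A\sum_{l=0}^{J-1}(I-\mathcal A)^lF=F-(I-\mathcal A)^JF.$$
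Then $\|f_T\|\le2^J\|F\|_H\lesssim1$. Taylor's theorem gives $|(I-\mathcal A)^JF|\le h^{2J}\sup_{\mathbb R}|F^{(2J)}|=O(h^{2J}\|F\|_H)$. Therefore $\sup_{\mathcal X}|f-f_T|\lesssim1/T$.

**Prediction errors.** Put $e_t=f(x_t)-\tilde\mu_{t-1}(x_t)$ and $p_t=\lambda/(\lambda+\tilde\sigma^2_{t-1}(x_t))\in[\lambda/(1+\lambda),1]$. The function $\tilde\mu_n$ minimizes $\lambda\|g\|^2+\sum_{i\le n}(y_i-g(x_i))^2$. The Cholesky factorization of $\tilde A$ shows that the minimum is
$$\lambda y^\top\tilde A^{-1}y=\sum_{t\le n}p_t(e_t+\xi_t)^2,$$
and that $\sum_{t\le T}(1-p_t)\le\sum_{t\le T}\log(1/p_t)=\Gamma$.

The value of this quadratic objective at $f_T$ is at most $\sum_{t\le n}\xi_t^2+T^{o(1)}$. Subtracting the minimum gives
$$\lambda\|f_T-\tilde\mu_n\|^2+\sum_{i\le n}(f_T-\tilde\mu_n)(x_i)^2+\sum_{t\le n}p_te_t^2\le T^{o(1)}+\sum_{t\le n}(1-p_t)\xi_t^2-2\sum_{t\le n}p_te_t\xi_t.$$
The first sum on the right is $\lesssim\Gamma$. By (6) with $\theta=1/(2\lambda)$ and $L=\log T$, the last term is at most $\frac12\sum p_te_t^2+4\lambda\log T$. Moving this half to the left proves (7) and the first part of (8). The second part follows from $\tilde\sigma^2_{t-1}(x_t)\le(1+\lambda)(1-p_t)$. ∎

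**The contradiction hypothesis.** Suppose that $\mathcal E$ occurs and that the conclusion of Theorem 4.3 fails. Then
$$R_t=O(t^\rho)\quad\text{for some }\ \tfrac12<\rho<\tfrac{2-a}3.\tag{H}$$
We assume $\mathcal E$ and (H) for the rest of this subsection. Define
$$B=T^{(\rho-a)/2},\qquad\Delta=(h/T)^{1/3},\qquad\zeta=\tfrac{2-a}3-\rho>0.$$
Direct calculation gives
$$\frac{T^{\rho-1}}\Delta\asymp T^{-\zeta},\qquad\frac{\sqrt{B/T}}\Delta\asymp T^{-\zeta/4},\qquad\frac{\Delta B}h\asymp T^{-\zeta/2},\qquad T\Delta^2=\frac h\Delta\asymp T^{(1-2a)/3}.\tag{9}$$
Let $\ell_t$ be the optimal value of (3).

**Lemma A.2.** *We have $S=O(T^\rho)$, $\Gamma\lesssim B$ and $\sum_{i\le T}x_i^2\lesssim B$. Moreover, some $t\in(T/2,T]$ satisfies $\ell_t\ge f(0)-o(\Delta)$.*

*Proof.* On $\mathcal E$, the minimizer is $0$ and $x=O(f(x)-f(0))$ uniformly on $\mathcal X$. Thus $S=O(T^\rho)$, and Lemma A.1 gives $\Gamma\lesssim B$. By (8) and $\beta_t\lesssim1$,
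$$\sum_{T/2<t\le T}(f(x_t)-\ell_t)^2\lesssim B.\tag{10}$$
Some term of this sum is $\lesssim B/T$. Together with $f(x_t)\ge f(0)$ and (9), this gives the last claim.

For every $t\in(T/2,T]$, the value $\ell_t$ is at most the average of $\tilde\mu_{t-1}$ over the earlier queries. By (H), (7) and (9),
$$\ell_t-f(0)\lesssim T^{\rho-1}+\sqrt{B/T}\lesssim\sqrt{B/T}.$$
Hence $x_t\lesssim|f(x_t)-\ell_t|+\sqrt{B/T}$, and (10) yields $\sum_{T/2<t\le T}x_t^2\lesssim B$. Adding the corresponding bounds for the earlier dyadic blocks completes the proof. ∎

**The Brownian smoother.** Fix the iteration $t$ from Lemma A.2 and put $n=t-1\ge T/2$. Call $i\le n$ *near* if $x_i\le h$, and *far* otherwise. Near indices exist because $S/n=o(h)$. Equip the Sobolev space $H^1[0,h]$ with the Hilbert norm
$$\|g\|_*^2=\frac1\kappa\int_0^h(g')^2+\frac1\lambda\sum_{\rm near}g(x_i)^2.$$
For $x\in[0,h]$, let $G$ represent evaluation at $x$, and set
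$$v(x)=G(x)=\sup_{g\ne0}\frac{g(x)^2}{\|g\|_*^2},\qquad w_i=\frac{G(x_i)}\lambda\quad(i\text{ near}).$$
The function $v$ is continuous, since $|g(x)-g(x')|\le\sqrt{\kappa|x-x'|}\,\|g\|_*$. The representer property reads
$$\mathcal Dg:=g(x)-\sum_{\rm near}w_ig(x_i)=\frac1\kappa\int_0^hG'g'.\tag{11}$$

The function $G$ is the unique minimizer of $\frac12\|g\|_*^2-g(x)$, and $|G|$ does at least as well. Thus $G\ge0$. Taking $g=1$ in (11) gives $\sum w_i=1$. Equation (11) then shows that, almost everywhere,
$$G'(s)=\kappa\Big(\mathbf 1\{s<x\}-\sum_{\rm near}w_i\mathbf 1\{s<x_i\}\Big).$$
So $G$ is $\kappa$-Lipschitz, nondecreasing before $x$ and nonincreasing after $x$. Consequently,
$$0\le G\le v(x),\qquad|\mathcal Dg|\le\frac{2v(x)}\kappa\operatorname{Lip}(g),\qquad|\mathcal Dg|\le2\sup_{[0,h]}|g|.\tag{12}$$

**Lemma A.3.** *Uniformly in $x\in[0,h]$,*
$$|\tilde\sigma_n^2(x)-v(x)|\lesssim\frac{v(x)\tilde\sigma_n(x)\sqrt B}h,\qquad\Big|\tilde\mu_n(x)-f(x)-\sum_{\rm near}w_i\xi_i\Big|\lesssim\frac{v(x)B}h+\frac1T.$$

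*Proof.* Write $v=v(x)$. For $z\in[0,h]$, equations (5) and (11) give
$$\mathcal D\tilde K(\cdot,z)=G(z)-\tfrac12(G(0)+G(h)),\qquad\tilde K(0,z)+\tilde K(h,z)=1+k(h).$$
Let $\varphi=\sum_jc_j\tilde K(\cdot,z_j)+\psi\in\tilde H$, with all $z_j\in[0,h]$. Since $|\varphi|\le\|\varphi\|$ pointwise, the second identity bounds $|\sum c_j|$ by $2\|\varphi\|+|\psi(0)+\psi(h)|$. The first identity then gives
$$\Big|\mathcal D\varphi-\sum_jc_jG(z_j)\Big|\le2v\|\varphi\|+P(\psi),\qquad P(\psi):=v|\psi(0)+\psi(h)|+|\mathcal D\psi|.\tag{13}$$
Here $P$ is a seminorm. For $z>h$, the bound $|k'(s)|\le s$ shows that $\tilde K(\cdot,z)$ is $2z$-Lipschitz on $[0,h]$. By (12),
$$P(\tilde K(\cdot,z))\le10vz/h.\tag{14}$$

**Variance.** Let $b=\tilde A^{-1}\tilde K_{Xx}$ and $\varphi=\tilde K(\cdot,x)-\sum_ib_i\tilde K(\cdot,x_i)$. Let $\psi$ collect the far terms. We have
$$\varphi(x_i)=\lambda b_i,\qquad\varphi(x)=\|\varphi\|^2+\lambda\|b\|_2^2=\tilde\sigma_n^2(x).$$
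The near sums cancel on the left of (13), which equals $|\tilde\sigma_n^2(x)-v|$. By (14), Cauchy–Schwarz and $\sum x_i^2\lesssim B$, the right side is $\lesssim v\tilde\sigma_n(x)\sqrt B/h$.

**Mean.** Take $\varphi=\tilde\mu_n=\lambda^{-1}\sum_i(y_i-\tilde\mu_n(x_i))\tilde K(\cdot,x_i)$. The left side of (13) is now $|\tilde\mu_n(x)-\sum_{\rm near}w_iy_i|$, and $\|\varphi\|\lesssim\sqrt B$ by (7). The far part is $\psi_1+\psi_2$, where
$$\psi_1=\frac1\lambda\sum_{\rm far}(f-\tilde\mu_n)(x_i)\tilde K(\cdot,x_i),\qquad\psi_2=\frac1\lambda\sum_{\rm far}\xi_i\tilde K(\cdot,x_i).$$
By (7), (14) and Cauchy–Schwarz, $P(\psi_1)\lesssim vB/h$.

For $\psi_2$, divide $[0,h]$ into $T^2$ equal cells. Consider its divided difference over each cell, and the number $h(\psi_2(0)+\psi_2(h))$. Each has the form $\sum_{i\le n} c_i\xi_i$ with predictable coefficients $|c_i|\le2x_i/\lambda$. Apply (6) to both signs, with $\theta=1$ and $L=3\log T$. All these quantities are then $\lesssim B$ in absolute value.

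The linear interpolant of $\psi_2$ on this grid therefore has Lipschitz constant $\lesssim B$. It differs from $\psi_2$ by $\lesssim1/T$, because $\operatorname{Lip}(\psi_2)\lesssim T$. By (12), $P(\psi_2)\lesssim vB/h+1/T$.

Finally, $\sum w_iy_i=f(x)-\mathcal Df+\sum w_i\xi_i$, and $|\mathcal Df|=O(v/h)$ by (12). ∎

*Proof of Theorem 4.3.* We exhibit a point whose LCB contradicts Lemma A.2.

**Step 1: a point with $v(x)=\Delta^2$.** Starting at $0$, lay out $\lceil2T\Delta^2/\lambda\rceil$ consecutive open cells of width $16\Delta^2/h$. By (9), for large $T$ they lie in $[0,64\Delta/\lambda]\subset[0,h]$. One of them contains at most $\lambda/(2\Delta^2)$ queries. The symmetric tent function $g$ of height one on this cell satisfies
$$\|g\|_*^2\le\frac{4h}{16\kappa\Delta^2}+\frac1{2\Delta^2}\le\frac1{\Delta^2}.$$
Thus $v\ge\Delta^2$ at its center.

At least $T/4$ of the first $n$ queries lie in $[0,4S/T]$, an interval of length $o(\Delta)$. Cover it by $o(T\Delta^2)$ cells of width $\omega=\Delta^2/(2h)$. For large $T$, one cell contains $N\ge2\lambda/\Delta^2$ of these queries. At any one of them, say $z$,
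$$|g(z)|\le\Big(\frac1N\sum_{\rm near}g(x_i)^2\Big)^{1/2}+\Big(\omega\int_0^h(g')^2\Big)^{1/2}\le\sqrt{\lambda/N+\kappa\omega}\,\|g\|_*.$$
Thus $v(z)\le\Delta^2$. By continuity, some $x\in[0,64\Delta/\lambda]$ has $v(x)=\Delta^2$.

**Step 2: the noise at $x$.** Partition $[0,h]$ into $\lceil T^{3/2}\rceil$ equal cells. There are at most $T^3$ intervals $I$ that are unions of consecutive cells. Apply (6) to each sequence $c_i=\mathbf 1\{x_i\in I\}$, with $L=3.1\log T$ and $\theta=\Delta\sqrt{2L}/\lambda$. This family does not depend on the random choices of $t$ and $x$.

On each cell, replace $G$ by its infimum there. Call the result $\hat G$, and put $\hat w_i=\hat G(x_i)/\lambda\le w_i$. Since $G$ is unimodal, every set $\{\hat G/\lambda>s\}$ is empty or one of the intervals $I$. Integrating (6) over $s\in(0,\Delta^2/\lambda)$ gives
$$\sum_{\rm near}\hat w_i\xi_i\le\frac{\theta\lambda}2\sum_{\rm near}\hat w_i+\frac{L\Delta^2}{\theta\lambda}\le\Delta\sqrt{2L}.$$
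Also $|w_i-\hat w_i|=O(T^{-3/2})$. The total rounding error is therefore $\lesssim T^{-1/2}$, which is $o(\Delta)$ by (9).

**Step 3: the LCB at $x$.** By Lemma A.3, (9) and Step 2,
$$\tilde\mu_n(x)\le f(0)+O(\Delta)+\Delta\sqrt{6.2\log T}.$$
If $\tilde\sigma_n(x)\le\Delta$, the same lemma and (9) give $|\tilde\sigma_n^2(x)-\Delta^2|=o(\Delta^2)$. In either case $\tilde\sigma_n(x)\ge(1-o(1))\Delta$. Since $\beta_t\ge7\log(T/2)$,
$$\ell_t\le\tilde\mu_n(x)-\sqrt{\beta_t}\,\tilde\sigma_n(x)\le f(0)-\big(\sqrt7-\sqrt{6.2}-o(1)\big)\Delta\sqrt{\log T}.$$
This contradicts $\ell_t\ge f(0)-o(\Delta)$. Hence (H) is impossible. ∎

### A.3 Fixed approximations in higher dimensions

*Proof of Theorem 4.4.* **Step 1: $\tilde K$ is not positive semidefinite.** Let the slope of $\tilde k$ start at $-c_0$ and jump by $J\ne0$ at $b\in(0,\operatorname{diam}\mathcal X)$. Choose interior points $z$ and $z+be$ of $\mathcal X$, with $\|e\|=1$. For any $m$, we can choose distinct unit vectors $e_1,\dots,e_m$ so close to $e$ that:

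- each $z+be_j$ is interior;
- each $e_j\cdot e>3/4$;
- all distances $b\|e_i-e_j\|$ are below the first positive breakpoint.

Suppose a centered field $Y$ had covariance $\tilde K$. For small $s>0$, set
$$U_j=\frac{Y(z+(b+s)e_j)-2Y(z+be_j)+Y(z+(b-s)e_j)}{\sqrt s},\qquad V=\frac{Y(z)-Y(z-2se)}{\sqrt s}.$$
Then $\operatorname{Var}U_j=\operatorname{Var}V=4c_0$. For $i\ne j$, the kernel is smooth near $(z+be_i,z+be_j)$, so $\operatorname{Cov}(U_i,U_j)\to0$ as $s\to0$.

The term $Y(z)$ contributes exactly $J$ to $\operatorname{Cov}(U_j,V)$. The other term contributes $O(s)$, because its three distances lie in the single piece just beyond $b$. Cauchy–Schwarz for $V$ and $\sum_jU_j$ gives $m^2J^2\le16c_0^2m$ in the limit. This is false for large $m$.

**Step 2: a restriction on feasible runs.** By Step 1 and continuity, there are disjoint relatively open balls $B_1,\dots,B_q\subset\mathcal X$, a vector $c\in\mathbb R^q$ and $\tau>0$ such that
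$$\sum_{i,j}c_ic_j\tilde K(z_i,z_j')\le-\tau\qquad\text{whenever }z_i,z_i'\in B_i\text{ for all }i.$$
Fix an integer $N>\lambda\|c\|_2^2/\tau$. Suppose every ball contains at least $N$ queries. Give weight $c_i/N$ to $N$ queries in $B_i$, and weight zero to all others. The quadratic form of $\tilde A$ at this vector is at most $-\tau+\lambda\|c\|_2^2/N<0$.

However, a feasible query extends $\tilde A$ with Schur complement $\lambda+\tilde\sigma^2_{t-1}(x_t)>0$. By induction, $\tilde A$ stays positive definite. So no feasible run visits every ball $N$ times.

**Step 3: regret.** Suppose that, almost surely, the run continues forever and $\liminf_TR_T/T=0$. Let $\mathcal O_i$ be the set of continuous functions whose minimum over $\mathcal X\setminus B_i$ exceeds their minimum over $\mathcal X$. This set is open and nonempty, so it has positive prior probability. On $\{f\in\mathcal O_i\}$, the run almost surely visits $B_i$ infinitely often.

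We show by induction that there are deterministic times $t_i$ by which, with positive probability, each of $B_1,\dots,B_i$ has been visited $N$ times. The case $i=0$ is trivial. The event for $i-1$ is determined by the history up to $t_{i-1}$. Given that history, the posterior of $f$ has a positive density with respect to the prior. Hence this event meets $\{f\in\mathcal O_i\}$ with positive probability. On the intersection, $B_i$ is eventually visited $N$ times, so a sufficiently large $t_i$ works.

The case $i=q$ contradicts Step 2. ∎
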